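\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{\bf A Short Proof of the Optimality Theorems for Least Squares Model Averaging When the True Model Is Included}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a nested family of regressions contains the true model, least squares model averaging can be asymptotically optimal in risk without being so in loss. \citet{xu2024} discovered this and gave conditions for each kind of optimality to hold or fail. We give a short, self-contained proof of both of their theorems. One projection identity shows that the bias of an average controls the whole contribution of the under-fitted models, and the rest follows from elementary moment inequalities. The proof needs only four error moments, no asymptotic normality assumption, and weaker rate conditions. A separate argument gives a necessary and sufficient condition for loss optimality of the true model.
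\end{abstract}

\section{Introduction}

Mallows model averaging (MMA), introduced by \citet{hansen2007}, combines least squares fits with weights that minimize a penalized residual sum of squares. Letting the penalty factor diverge gives the parsimonious model averaging of \citet{zhang2020}. Such a method is called asymptotically optimal if its loss, or its risk, is equivalent to that of the best weight vector. Results of this kind, including those of \citet{hansen2007}, \citet{wan2010}, and \citet{peng2025}, require the best attainable risk to diverge. They therefore exclude a correct candidate model of fixed dimension.

\citet{fang2023} treated correct candidate models over a restricted weight set. \citet{xu2024} removed the restriction and found that the answer changes: with a fixed true dimension and a slowly diverging penalty factor, risk optimality holds and loss optimality fails. Their Theorems 1 and 2 also cover MMA and diverging dimensions. We know of no proof of these theorems other than theirs.

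This paper makes two contributions. The main one is a simpler proof of both theorems, under weaker hypotheses. We bound the bias of the selected average instead of its weights, which handles loss and risk together and needs no limit distribution. The second, on which that proof does not depend, is an exact condition for the true model to be loss optimal. It settles a case that \citet{xu2024} left open.

Section \ref{sec:setup} sets up the problem. Section \ref{sec:existing} states the theorems to be proved and compares the two proofs. Section \ref{sec:main} gives our results and derives those theorems from them, and Section \ref{sec:con} concludes. The Appendix contains the proofs.

\section{Least Squares Model Averaging}\label{sec:setup}

We observe $y=\mu+e\in\mathbb R^n$, where $\mu_i=\sum_j\beta_jx_{ij}$, the covariates are deterministic, and the $e_i$ are i.i.d.\ with mean zero and variance $\sigma^2>0$. Candidate model $m$ uses the first $k_m$ covariates, with $0<k_1<\cdots<k_{M_n}<n$. Its design matrix $X_m$ has full column rank, and $P_m$ is the orthogonal projection onto its column space.

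Let $\mathcal H_n$ be the unit simplex in $\mathbb R^{M_n}$. For $w\in\mathcal H_n$, put $P(w)=\sum_mw_mP_m$ and define the loss and the risk by
\[
L_n(w)=\|P(w)y-\mu\|^2,\qquad R_n(w)=E\,L_n(w).
\]
The selected vector $\hat w$ minimizes over $\mathcal H_n$ the criterion
\[
\mathcal G_n(w)=\|y-P(w)y\|^2+\phi_n\hat\sigma^2\sum_mw_mk_m,
\qquad \hat\sigma^2=\frac{\|y-P_{M_n}y\|^2}{n-k_{M_n}}.
\]
MMA is the case $\phi_n=2$. Write $L_n^*$ and $R_n^*$ for the minima of $L_n$ and $R_n$ over $\mathcal H_n$. We call $\hat w$ \emph{loss optimal} if $L_n(\hat w)/L_n^*\to_p1$, and \emph{risk optimal} if $R_n(\hat w)/R_n^*\to_p1$. Here $R_n(\hat w)$ is the function $R_n$ evaluated at $\hat w$. Limits are taken as $n\to\infty$, and we set $0/0=1$ and $a/0=\infty$ for $a>0$.

Model $M_0+1$, where $1\le M_0<M_n-1$, is the true model. This means that $\beta_j=0$ for $j>k_{M_0+1}$ and
\[
\eta_n=\sum_{k_{M_0}<j\le k_{M_0+1}}\beta_j^2>0.
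\]
Smaller models are called under-fitted and larger ones over-fitted. The dimensions and $M_0$ may depend on $n$. We abbreviate
\[
P=P_{M_0+1},\qquad k=k_{M_0+1},\qquad d=k-k_1,\qquad \delta_n=\|(P-P_{M_0})\mu\|>0,
\]
so that $1\le M_0\le d<k$. The vertex $w^0$ of $\mathcal H_n$ that selects the true model has loss $L_n^0=\|Pe\|^2$ and risk $\sigma^2k$. Finally, let
\[
V_n^L=\sum_{m>M_0+1}\hat w_m^2\Big(\frac{e^\top P_me}{e^\top Pe}-1\Big),\qquad
V_n^R=\sum_{m>M_0+1}\hat w_m^2\Big(\frac{k_m}{k}-1\Big).
\]

\section{Existing Results and Discussion}\label{sec:existing}

\subsection{Review of the Existing Results}

\citet{xu2024} assume $E|e_i|^{4+\zeta}<\infty$ for some $\zeta>0$, together with the following.
\begin{itemize}
\item[(C1)] $\|\mu\|^2=O(n)$.
\item[(C2)] The eigenvalues of $n^{-1}X_{M_0+1}^\top X_{M_0+1}$ are at least a constant $\kappa_0>0$.
\item[(C3)] $\Pr(c_1\le\hat\sigma^2/\sigma^2\le c_2)\to1$ for some constants $0<c_1<c_2<\infty$.
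\item[(C4)] For fixed $k$, the matrix in (C2) has a positive definite limit $Q$, and $n^{-1/2}X_{M_0+1}^\top e\to_dN(0,\sigma^2Q)$.
\end{itemize}
In their setting a fixed $k$ entails $\eta_n^{-1}=O(1)$; see their Subsection 4.1. Table \ref{tab:xz} lists all assertions of their two theorems.

\begin{table}[ht]
\centering\small
\caption{Theorem 1 (L1--L4, under (C1)--(C4)) and Theorem 2 (R1--R3, under (C1)--(C3)) of \citet{xu2024}.}\label{tab:xz}
\medskip
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llp{8.2cm}l}
\hline
 & Penalty & Further hypotheses & Conclusion\\
\hline
L1 & $\phi_n\to\infty$ & $k$ fixed, $\phi_n^2/n\to0$ & not loss optimal\\
L2 & $\phi_n\to\infty$ & $k\to\infty$, $\phi_n^2d/(n\eta_n)\to0$, $M_0/(k\eta_n)\to0$ & loss optimal\\
L3 & $\phi_n=2$ & $d/(n\eta_n)\to0$, $M_0/(n\eta_n^2)\to0$, $V_n^L\nrightarrow_p0$ & not loss optimal\\
L4 & $\phi_n=2$ & $k\to\infty$, $d/(n\eta_n)\to0$, $M_0/(k\eta_n)\to0$, $k_{M_n}/k\to1$ & loss optimal\\
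\hline
R1 & $\phi_n\to\infty$ & $\phi_n^2d/(n\eta_n^2)\to0$ & risk optimal\\
R2 & $\phi_n=2$ & $d/(n\eta_n^2)\to0$, $V_n^R\nrightarrow_p0$ & not risk optimal\\
R3 & $\phi_n=2$ & $k\to\infty$, $d/(n\eta_n^2)\to0$, $k_{M_n}/k\to1$ & risk optimal\\
\hline
\end{tabular}
\end{table}

Related work does not cover this table. The risk bound of \citet{peng2025} is for MMA with sub-Gaussian errors, and it gives optimality only when $R_n^*\to\infty$. \citet{chen2023} solve a similar weight selection problem by isotonic regression and compare the result with model selection. \citet{cui2026} characterize when the oracle risks of averaging and selection are equivalent, which is close to the question in Lemma \ref{lem:risk} below.

\subsection{Discussion on the Existing Proof}

The original proof expands the loss and the risk in the individual weights and finds a rate for the total under-fitted weight. It then bounds the resulting terms one at a time, separately for loss and for risk. It uses a Schur complement bound, a union bound over the under-fitted models, the moment inequality of \citet{whittle1960}, and, for L1, the joint limit law of ratios of linear and quadratic forms.

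Three observations replace these steps.
\begin{enumerate}
\item For every $w$, the total under-fitted weight is at most the norm of the bias divided by $\delta_n$. All under-fitted terms can thus be expressed through this one norm (Lemma \ref{lem:key}).
\item All bias vectors lie in one nonrandom subspace of dimension at most $M_0$. Projecting the errors onto it bounds the gain of the oracle.
\item To disprove loss optimality, it is enough that the positive part of one centered linear form does not tend to zero. No limit law is needed for this.
\end{enumerate}
For the over-fitted models, the classical device of dyadic blocking lets Chebyshev's inequality take the place of Whittle's.

We keep four ideas from \citet{xu2024}: comparing both $\hat w$ and the oracle with the true model, testing $\hat w$ by moving weight onto the true model, completing a square to bound the oracle, and improving on the true model by mixing it with model $M_0$. The first goes back to \citet{fang2023}, and the behavior of the weights was studied earlier by \citet{zhang2020}. No result of these papers is assumed below.

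\section{Main Results}\label{sec:main}

\subsection{Regularity Conditions}

From now on we assume $\nu=Ee_i^4<\infty$ and $\phi_n\ge1$ for large $n$. We use two further conditions.

\begin{condition}\label{cond:sigma}
The estimator $\hat\sigma^2$ satisfies (C3).
\end{condition}

\begin{condition}\label{cond:signal}
$\phi_n^2d/\delta_n^2\to0$.
\end{condition}

Condition \ref{cond:signal} says that the signal missed by the largest under-fitted model is strong relative to the penalty. Subsection \ref{subsec:summ} shows that it holds in every row of Table \ref{tab:xz}.

\subsection{Asymptotic Loss Optimality}

We first compare the true model with the oracle.

\begin{lemma}\label{lem:loss}
Let Condition \ref{cond:signal} hold.
\begin{itemize}
\item[(i)] If $L_n^0-L_n^*=o_p(k)$, then $k\to\infty$.
\item[(ii)] If $M_0/k\to0$, then $L_n^0-L_n^*=o_p(k)$.
\end{itemize}
\end{lemma}

\begin{theorem}\label{thm:loss}
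Let Conditions \ref{cond:sigma} and \ref{cond:signal} hold.
\begin{itemize}
\item[(i)] If $\hat w$ is loss optimal, then $k\to\infty$ and $V_n^L\to_p0$.
\item[(ii)] If $M_0/k\to0$, and either $\phi_n\to\infty$ or $k_{M_n}/k\to1$, then $\hat w$ is loss optimal.
\end{itemize}
\end{theorem}

Thus a bounded true dimension rules out loss optimality for every penalty factor allowed here, whatever the over-fitted weights do.

\subsection{Asymptotic Risk Optimality}

For the risk, the true model matches the oracle whether or not $k$ diverges.

\begin{lemma}\label{lem:risk}
Under Condition \ref{cond:signal}, $R_n^*/(\sigma^2k)\to1$.
\end{lemma}

\begin{theorem}\label{thm:risk}
Let Conditions \ref{cond:sigma} and \ref{cond:signal} hold.
\begin{itemize}
\item[(i)] If $\hat w$ is risk optimal, then $V_n^R\to_p0$.
\item[(ii)] If $\phi_n\to\infty$ or $k_{M_n}/k\to1$, then $\hat w$ is risk optimal.
\end{itemize}
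\end{theorem}

\subsection{Summary of the Results}\label{subsec:summ}

We now derive Table \ref{tab:xz}. We have $(P-P_{M_0})\mu=\mu-P_{M_0}\mu=X_{M_0+1}a$ for a vector $a$ with $a_j=\beta_j$ for $k_{M_0}<j\le k$. Hence (C1) and (C2) give
\begin{equation}\label{eq:delta}
\kappa_0n\eta_n\le\delta_n^2\le\|\mu\|^2=O(n),
\end{equation}
and in particular $\eta_n=O(1)$. Every row of the table therefore has $\phi_n^2d/(n\eta_n)\to0$; in L1 this is because $d$ and $\eta_n^{-1}$ are bounded. By \eqref{eq:delta}, Condition \ref{cond:signal} holds. Also, $M_0/(k\eta_n)\to0$ implies $M_0/k\to0$. So Theorem \ref{thm:loss}(i) gives L1 and L3, Theorem \ref{thm:loss}(ii) gives L2 and L4, Theorem \ref{thm:risk}(i) gives R2, and Theorem \ref{thm:risk}(ii) gives R1 and R3.

The next two remarks are supplements and are not used in proving the theorems.

\begin{remark}\label{rem:tail}
We also recover the quantitative form of L1, inequality (4.2) of \citet{xu2024}. Under the hypotheses of L1, for every $t>1$ and with $Z\sim N(0,I_k)$,
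\[
\liminf_{n\to\infty}\Pr\{L_n(\hat w)/L_n^*\ge t\}\ge\tfrac12\Pr\{Z_1^2/\|Z\|^2\ge1-1/t\}.
\]
\end{remark}

\begin{remark}\label{rem:sharp}
Lemma \ref{lem:loss} has a sharp form. Let $b_m=\|\mu-P_m\mu\|$ and
\[
\psi_n=\sum_{m=1}^{M_0}\Big(1-\frac{b_{m+1}}{b_m}\Big),
\qquad\text{so that}\qquad
1\le\psi_n\le\min\{M_0,\ 1+\log(b_1/\delta_n)\}.
\]
A similar sum of relative decrements appears in the risk bound of \citet{peng2025}. Under Condition \ref{cond:signal},
\begin{equation}\label{eq:sharp}
L_n^0-L_n^*=o_p(k)\quad\text{if and only if}\quad\psi_n/k\to0.
\end{equation}
If also Condition \ref{cond:sigma} holds, and $\phi_n\to\infty$ or $k_{M_n}/k\to1$, then $\hat w$ is loss optimal if and only if $\psi_n/k\to0$.

Under (C1) and (C2), \eqref{eq:delta} gives $\psi_n\le\frac12\log(1/\eta_n)+O(1)$. Loss optimality therefore holds in the regime of Example 5.3 of \citet{xu2024}, which they left undecided: there $k=\lfloor\log n\rfloor$, $k_{M_n}=k+3$, and $\eta_n=(5/\log\log n)^2$.

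They also ask whether loss optimality can fail when $k$ diverges. It can. Take orthogonal covariates of squared length $n$, $k_m=m$, $k=\lfloor\frac14\log_2n\rfloor$, $M_n=k+1$, $\beta_j=2^{-j}$ for $j\le k$, and $\phi_n=\log n$. Then $\hat\sigma^2\to_p\sigma^2$ and $\delta_n^2\ge\sqrt n$, so both conditions hold. But $b_{m+1}\le b_m/2$, so $\psi_n\ge(k-1)/2$.
\end{remark}

\section{Concluding Remarks}\label{sec:con}

Up to $o_p(k)$, the excess loss of $\hat w$ is the sum of two nonnegative terms: the gain of the oracle over the true model, and the noise admitted by the over-fitted models. For the risk, the first term is negligible. This accounts for every row of Table \ref{tab:xz}. Like the original proof, ours depends on the nesting of the candidate models, and it does not address non-nested families.

\section*{Appendix}
\setcounter{equation}{0}
\setcounter{lemma}{0}
\setcounter{subsection}{0}
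\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\renewcommand{\thesubsection}{A.\arabic{subsection}}

\subsection{Technical Lemmas}

For a nonrandom orthogonal projection $\Pi$ of rank $r$, direct expansion gives
\begin{equation}\label{eq:mom}
E\|\Pi e\|^2=\sigma^2r,\qquad
\Var\|\Pi e\|^2=(\nu-\sigma^4)\sum_i\Pi_{ii}^2+2\sigma^4\sum_{i\ne j}\Pi_{ij}^2\le2\nu r.
\end{equation}
In particular $L_n^0=O_p(k)$, and $L_n^0/k\to_p\sigma^2$ if $k\to\infty$.

Define the orthogonal projections $D_m=P-P_m$ for $m\le M_0$ and $D_m=P_m-P$ for $m>M_0+1$. For $w\in\mathcal H_n$, put
\[
A=\sum_{m\le M_0}w_mD_m,\qquad B=\sum_{m>M_0+1}w_mD_m,\qquad s=\sum_{m\le M_0}w_m,
\]
and write $\hat A,\hat B$ when $w=\hat w$. Then $P(w)=P-A+B$, $PA=A$, $PB=0$, and $B\mu=0$. So the bias is $-A\mu$, and we have the orthogonal decompositions
\[
P(w)y-\mu=(Pe-Ay)+Be,\qquad y-P(w)y=Ay+(I-P-B)e.
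\]
With $\lambda=\phi_n\hat\sigma^2$, and since $\sum_mw_mk_m=\tr P(w)$, they yield
\begin{align}
L_n(w)&=\|Pe-Ay\|^2+\|Be\|^2,\label{eq:L}\\
R_n(w)&=\|A\mu\|^2+\sigma^2(k-2\tr A+\tr A^2+\tr B^2),\label{eq:R}\\
\mathcal G_n(w)-\mathcal G_n(w^0)&=\big\{\|Ay\|^2-\lambda\tr A\big\}+\big\{\|Be\|^2-2e^\top Be+\lambda\tr B\big\}.\label{eq:G}
\end{align}
Moreover $B^2=\sum_{m,l>M_0+1}w_mw_lD_{\min(m,l)}$, so in the positive semidefinite order
\begin{equation}\label{eq:B}
\sum_{m>M_0+1}w_m^2D_m\preceq B^2\preceq D_{M_n}.
\end{equation}

Let $\rho_n=\|D_1e\|/\delta_n$ and $\mathcal E_n=\{\rho_n\le1/2\}$. Under Condition \ref{cond:signal}, $E\rho_n^2=\sigma^2d/\delta_n^2\to0$. Hence $\rho_n\to_p0$ and $\Pr(\mathcal E_n)\to1$.

\begin{lemma}\label{lem:key}
For all $w_1,\ldots,w_{M_0}\ge0$,
\[
s\le\|A\mu\|/\delta_n,\qquad \tr A\le(d/\delta_n)\|A\mu\|,\qquad \|Ae\|\le\rho_n\|A\mu\|.
\]
In particular, $\frac12\|A\mu\|\le\|Ay\|\le\frac32\|A\mu\|$ on $\mathcal E_n$.
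\end{lemma}

\begin{proof}
Nesting gives $D_{M_0}A=sD_{M_0}$, so $s\delta_n=\|D_{M_0}A\mu\|\le\|A\mu\|$. The other bounds follow from $\tr A\le sd$ and $\|Ae\|\le s\|D_1e\|$.
\end{proof}

\begin{lemma}\label{lem:hat}
Under Conditions \ref{cond:sigma} and \ref{cond:signal},
\begin{equation}\label{eq:hat}
L_n(\hat w)=L_n^0+\|\hat Be\|^2+o_p(k),\qquad
R_n(\hat w)=\sigma^2k+\sigma^2\tr\hat B^2+o_p(k).
\end{equation}
If also $\phi_n\to\infty$ or $k_{M_n}/k\to1$, then $\|\hat Be\|^2$ and $\tr\hat B^2$ are $o_p(k)$.
\end{lemma}

\begin{proof}
Moving all under-fitted weight to the true model sets the first brace in \eqref{eq:G} to zero and leaves the second unchanged. Moving all over-fitted weight does the reverse. So both braces are nonpositive at the minimizer $\hat w$.

On $\mathcal E_n$, the first brace and Lemma \ref{lem:key} give
\[
\tfrac14\|\hat A\mu\|^2\le\|\hat Ay\|^2\le\lambda\tr\hat A\le(\lambda d/\delta_n)\|\hat A\mu\|.
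\]
Thus $\|\hat A\mu\|\le4\lambda d/\delta_n$, which is $o_p(\sqrt k)$ by the two conditions. By Lemma \ref{lem:key} again, $\|\hat Ay\|=o_p(\sqrt k)$ and $\tr\hat A=o_p(k)$. Also $\tr\hat A^2\le\tr\hat A$, because $0\preceq\hat A\preceq I$. As $\|Pe\|=O_p(\sqrt k)$, substituting in \eqref{eq:L} and \eqref{eq:R} proves \eqref{eq:hat}.

If $k_{M_n}/k\to1$, then $D_{M_n}$ has rank $o(k)$, and the last assertion follows from \eqref{eq:B} and \eqref{eq:mom}.

Suppose instead that $\phi_n\to\infty$, so that $\lambda\to_p\infty$. Let $T_n=\max_{m>M_0+1}\|D_me\|^2/(k_m-k)$. The second brace is at least $(\lambda-2T_n)\tr B$, so $\hat B=0$ whenever $\lambda>2T_n$. It remains to show that $T_n=O_p(1)$. For $j\ge0$, group together the models with $2^j\le k_m-k<2^{j+1}$. In each nonempty group let $\Pi_j$ be the largest $D_m$, and let $r_j\ge2^j$ be its rank. Then $T_n\le2\max_j\|\Pi_je\|^2/r_j$. By \eqref{eq:mom} and Chebyshev's inequality, for $t>0$,
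\[
\Pr(T_n>2\sigma^2+2t)\le\sum_j\frac{2\nu}{t^2r_j}\le\frac{4\nu}{t^2}.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{lem:loss}}

(i) For any nonrandom unit vector $u$, the variable $z=u^\top e$ has $Ez=0$, $Ez^2=\sigma^2$, and, by \eqref{eq:mom}, $Ez^4\le3\nu$. H\"older's inequality gives $\sigma^2\le(E|z|)^{2/3}(Ez^4)^{1/3}$. With $z_+=\max(z,0)$, it follows that
\begin{equation}\label{eq:pos}
Ez_+=\tfrac12E|z|\ge c_0:=\sigma^3/\sqrt{12\nu}>0.
\end{equation}

Suppose that $k$ is bounded along a subsequence, and work along it. Take $u=D_{M_0}\mu/\delta_n$. Give weight $z_+/\delta_n$ to model $M_0$ and the rest to the true model. This is feasible on $\mathcal E_n$, since $|z|/\delta_n\le\rho_n$. For these weights $B=0$, $A\mu=z_+u$, and $\|Ae\|\le\rho_nz_+=o_p(1)$. By \eqref{eq:L},
\begin{equation}\label{eq:gain}
L_n^*\le\|Pe-z_+u\|^2+o_p(1)=L_n^0-z_+^2+o_p(1).
\end{equation}
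The hypothesis now forces $z_+\to_p0$. Since $z_+$ has bounded second moment, $Ez_+\to0$, which contradicts \eqref{eq:pos}.

(ii) Let $\Pi$ project onto the span of $D_1\mu,\ldots,D_{M_0}\mu$. This span is nonrandom and contains $A\mu$ for every $w$. By \eqref{eq:mom}, $\|\Pi e\|^2=O_p(M_0)$, so $h_n=\|\Pi e\|+\rho_n\|Pe\|$ is $o_p(\sqrt k)$. By Lemma \ref{lem:key},
\[
e^\top Ay=(\Pi e)^\top A\mu+(Pe)^\top Ae\le h_n\|A\mu\|.
\]
Hence on $\mathcal E_n$, for all $w\in\mathcal H_n$,
\[
L_n(w)-L_n^0\ge\|Ay\|^2-2e^\top Ay\ge\tfrac14\|A\mu\|^2-2h_n\|A\mu\|\ge-4h_n^2.
\]
So $0\le L_n^0-L_n^*\le4h_n^2=o_p(k)$ on $\mathcal E_n$.\qed

\subsection{Proof of Theorem \ref{thm:loss}}\label{app:thm1}

By \eqref{eq:hat},
\[
L_n(\hat w)-L_n^*=(L_n^0-L_n^*)+\|\hat Be\|^2+o_p(k),
\]
and the first two terms on the right are nonnegative.

(i) Since $L_n^*\le L_n^0=O_p(k)$, loss optimality makes the left side $o_p(k)$. Both terms are then $o_p(k)$. Lemma \ref{lem:loss}(i) gives $k\to\infty$, so $L_n^0/k\to_p\sigma^2$. By \eqref{eq:B}, $V_n^L\le\|\hat Be\|^2/L_n^0\to_p0$.

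(ii) Both terms are $o_p(k)$, by Lemmas \ref{lem:loss}(ii) and \ref{lem:hat}. As in (i), this implies $L_n^0/k\to_p\sigma^2$. Hence $L_n^*/k$ and $L_n(\hat w)/k$ both tend to $\sigma^2$ in probability.\qed

\subsection{Proof of Lemma \ref{lem:risk}}

By \eqref{eq:R} and Lemma \ref{lem:key}, for all $w\in\mathcal H_n$,
\[
R_n(w)-\sigma^2k\ge\|A\mu\|^2-2\sigma^2(d/\delta_n)\|A\mu\|\ge-\sigma^4d^2/\delta_n^2.
\]
The right side is $o(k)$ by Condition \ref{cond:signal}, and $R_n(w^0)=\sigma^2k$.\qed

\subsection{Proof of Theorem \ref{thm:risk}}

By \eqref{eq:hat} and Lemma \ref{lem:risk}, $\hat w$ is risk optimal if and only if $\tr\hat B^2=o_p(k)$. Part (i) follows because $V_n^R\le\tr\hat B^2/k$ by \eqref{eq:B}. Part (ii) follows from the last assertion of Lemma \ref{lem:hat}.\qed

\subsection{Proof of the Results in Remarks \ref{rem:tail} and \ref{rem:sharp}}

\emph{Remark \ref{rem:tail}.} Write $X=X_{M_0+1}$. By (C4), the coordinates of $Pe$ in the orthonormal basis formed by the columns of $X(X^\top X)^{-1/2}$ converge in law to $\sigma Z$. The orthogonal group is compact and preserves the law of $Z$. So the same holds in any nonrandom sequence of orthonormal bases of the range of $P$, and we choose bases whose first vector is $u=D_{M_0}\mu/\delta_n$. By \eqref{eq:gain} and Lemma \ref{lem:hat},
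\[
L_n^*/L_n(\hat w)\le1-z_+^2/L_n^0+o_p(1)\to_d1-(Z_1)_+^2/\|Z\|^2.
\]
The limit has no atom at $1/t$, and the claim follows from the symmetry of $Z$.\qed

\medskip\noindent
\emph{Remark \ref{rem:sharp}.} Appendix \ref{app:thm1} shows that $\hat w$ is loss optimal exactly when $L_n^0-L_n^*$ and $\|\hat Be\|^2$ are both $o_p(k)$. In view of Lemma \ref{lem:hat}, it suffices to prove \eqref{eq:sharp}.

Indices now run over $1,\ldots,M_0$. Put $\theta_m=1-b_{m+1}/b_m$, $u_m=D_m\mu/b_m$, $z_m=u_m^\top e$, and $v_m=w_mb_m$. Then $A\mu=\sum_mv_mu_m$. The Gram matrix $\Gamma$ of the unit vectors $u_m$ has entries $\Gamma_{ml}=b_{\max(m,l)}/b_{\min(m,l)}>0$. Since $b_{M_0+1}=0$, telescoping gives
\[
\sum_{l\ge m}\Gamma_{ml}\theta_l=\sum_{l\ge m}\frac{b_l-b_{l+1}}{b_m}=1,\qquad
0\le\sum_{l<m}\Gamma_{ml}\theta_l\le b_m\sum_{l<m}\Big(\frac1{b_{l+1}}-\frac1{b_l}\Big)\le1.
\]
Thus every entry of $\Gamma\theta$ lies in $[1,2]$.

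Suppose that $\psi_n/k\to0$. We have $\sum v_m^2\le v^\top\Gamma v=\|A\mu\|^2$ and
\[
\sum v_m\le v^\top\Gamma\theta\le(v^\top\Gamma v)^{1/2}(\theta^\top\Gamma\theta)^{1/2}\le(2\psi_n)^{1/2}\|A\mu\|.
\]
Two applications of the Cauchy--Schwarz inequality give
\[
e^\top A\mu=\sum v_mz_m\le\Big(\sum v_m\Big)^{1/2}\Big(\sum v_m^2\Big)^{1/4}\Big(\sum z_m^4\Big)^{1/4}
\le\Big(2\psi_n\sum z_m^4\Big)^{1/4}\|A\mu\|.
\]
The last coefficient is $O_p\{(\psi_nM_0)^{1/4}\}=o_p(\sqrt k)$. Using it in place of $\|\Pi e\|$ in the proof of Lemma \ref{lem:loss}(ii) gives $L_n^0-L_n^*=o_p(k)$.

For the converse, let $g_m=(z_m)_+$ and $S=\sum\theta_mg_m^2$. By \eqref{eq:pos} and the moment bounds preceding it,
\[
c_0^2\psi_n\le ES\le\sigma^2\psi_n\le\sigma^2d,\qquad ES^2\le3\nu\psi_n^2\le3\nu k^2.
\]
Choose $v_m=\theta_mg_m/2$. Then $e^\top A\mu=S/2$, and $2g_mg_l\le g_m^2+g_l^2$ (the Schur test) gives
\[
\|A\mu\|^2\le\tfrac14\sum_m\theta_mg_m^2(\Gamma\theta)_m\le S/2.
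\]
By Lemma \ref{lem:key}, $s\to_p0$ and $\|Ae\|=o_p(\sqrt k)$. Giving weight $1-s$ to the true model is therefore feasible with probability tending to one, and
\[
L_n^*\le\|Pe-A\mu\|^2+o_p(k)\le L_n^0-S/2+o_p(k).
\]
If $L_n^0-L_n^*=o_p(k)$, then $S/k\to_p0$. Since $S/k$ has bounded second moment, $c_0^2\psi_n/k\le ES/k\to0$.\qed

\end{document}
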